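\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OM}{\mathrm{OM}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\bl}{\bm{\lambda}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Worst-Case Gap of Linear Relaxations in Ordered Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanco, Laborda and Mart\'inez-Ant\'on conjectured that the linear relaxation of a convex discrete ordered median problem is strong when its weights are close to those of the $p$-median problem. We ask how closeness has to be measured, and we answer this question for the worst case over all metrics. Let $\rho$ be the largest ratio between the average of the first $t/p$ weights and the average of the first $t$ weights. For every weight vector, the integrality gap lies between $\rho-1$ and $\tau+O(\sqrt\tau)$, where $\tau\le 2\rho$ is a second index of the same kind. The upper bound is asymptotically attained by every weight profile on large populations. If all valid inequalities of the $p$-median polytope are added, the gap lies between $\rho-1$ and $\rho+3$ for every weight vector. As consequences, large gaps of the linear relaxation are asymptotic to $p/(1+\gamma(p-1))$ for the $\gamma$-centdian. For the $k$-sum on $m$ points with $p=o(m)$, they are asymptotic to $\min\{p,m/k\}$ when $k\ll\sqrt m$ and to $\min\{p,2m/k\}$ when $k\gg\sqrt m$.
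\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The bound supplied by a linear programming (LP) relaxation largely decides whether a mixed-integer model can be solved in practice. When a model depends on parameters chosen by the decision maker, it is useful to know what each choice does to that bound before any data are collected.

Ordered location is a model of this kind. One opens $p$ centers among $m$ points, sorts the distances from the points to their nearest centers, and adds them with weights $\lambda_1\ge\dots\ge\lambda_m\ge0$. Constant weights give the $p$-median problem, and a single nonzero weight gives the $p$-center problem. \citet{BLM} studied when the standard relaxation of this model is exact. They found that sorting often destroys exactness, and they conjectured that the relaxation deteriorates as the weights move away from those of the $p$-median. They did not specify a notion of distance.

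This suggests a question. \emph{Given the weights and the number of centers, how large can the ratio between the optimum and the LP bound be?} The usual notions of distance do not predict the answer. We will see that one weight vector can be closer to constant than another in every symmetric norm, and yet have an arbitrarily larger gap. What matters is how much the running average of the weights can fall when the rank is multiplied by $p$.

\section{Related Literature}\label{sec:lit}

The book of \citet{NP} is the standard reference on ordered median problems. We study the formulation of \citet{BEP}. Its relaxation has the same value as that of the $k$-sum formulation of \citet{OT}, as shown by \citet{MPP}, so our results apply to both. Formulations of the problem are mostly compared by computation; see \citet{NPRT} for a recent study. Exactness of the relaxation was analyzed by \citet{Awasthi} and \citet{DM} for the $p$-median, and by \citet{BLM} for ordered problems. The non-exactness criteria of the last paper do not bound the size of the gap.

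It is known that the gap is unbounded over all weights. \citet{BSS} recall this for the $p$-center, and \citet{CS18} remark that the gap for the $k$-sum can be $\Omega(k)$. These papers obtain constant-factor approximations from different linear programs, in which the distances are modified according to guesses about an optimal solution. We are not aware of earlier matching upper and lower bounds for the unmodified relaxation with general weights.

Our question is also related to \emph{lotteries}, that is, random sets of $p$ centers. \citet{CL} round a fractional solution to a lottery in which the expected distance of every point is at most $3.25$ times its fractional distance. The closest work to ours is that of \citet[Section~6]{HLPST}, who replace a lottery by a single set of centers. If only $p$ centers are allowed, they lose a factor $p+O(1)$ in each distance, and $p+1$ equidistant points show that such a loss is necessary. Their bound does not depend on the objective. Our Theorem~\ref{th:lottery} finds the correct factor, up to an additive constant, for each ordered objective.

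We borrow several tools. The filtering step is due to \citet{LV} and \citet{CGTS}, and the latter also use the nearest-neighbor graph of the filtered points. The threshold formula for $k$-sums is that of \citet{OT}. Analyzing one rounding for all $k$-sums at once is an idea of \citet{BSS}. Our star instance adapts the classical example with gap $2$ for the $p$-median \citep[see][]{JMS}.

\subsection*{Contribution and Organization}

We attach to the weights two explicit numbers $\rho\le\tau\le2\rho$. Let $G_\LP$ be the worst-case gap of the standard relaxation, and let $G_\CH$ be the gap that remains when the location and allocation variables are restricted to their integer hull. We prove that, for all weights and all $2\le p<m$,
\[
\rho-1<G_\CH\le\rho+3
\qquad\text{and}\qquad
G_\CH\le G_\LP\le\tau+7\sqrt\tau+10 .
\]
Thus $G_\LP=\Theta(\rho)$ with absolute constants. The leading term $\tau$ is sharp for every weight profile: if each weight is repeated sufficiently many times, then $\tau$ does not change and $G_\LP\ge\tau-1-o(1)$. In particular, when the gap is large, all the cuts in the location and allocation variables together can improve it by a factor of at most $2+o(1)$. The main new ingredient is a rounding procedure that merges pairs of clusters along a matching.

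Section~\ref{sec:domp} defines the relaxations and the indices. Section~\ref{sec:gap} proves the bounds above (Theorems~\ref{th:hull} and~\ref{th:lp}), and shows that the leading term of $G_\LP$ drops to $\rho$ when few ranks are emphasized (Theorem~\ref{th:few}). Section~\ref{sec:special} treats the classical objectives and returns to the proximity conjecture. Section~\ref{sec:conclusion} concludes.

\section{The Discrete Ordered Median Problem and Its Relaxations}\label{sec:domp}

Let $d$ be a metric on $[m]=\{1,\dots,m\}$ and let $2\le p<m$. As in \citet{BLM}, every point is both a demand point and a candidate center. The weights satisfy $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\lambda_1>0$. For $x\in\R^m_+$ with sorted entries $x_{(1)}\ge\dots\ge x_{(m)}$, let $\OM(x)=\sum_r\lambda_rx_{(r)}$. Write $d(i,Q)=\min_{j\in Q}d_{ij}$ and $d(Q)=(d(i,Q))_{i\in[m]}$. The discrete ordered median problem (DOMP) is
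\[
\OPT=\min\{\OM(d(Q)):Q\subseteq[m],\ |Q|=p\}.
\]
Allowing $1\le|Q|\le p$ does not change this value.

For real $k>0$, the $k$-sum of $x\in\R^m_+$ has three standard descriptions:
\begin{equation}\label{eq:theta}
\begin{split}
\theta_k(x)&=\max\Big\{\sum_i\xi_ix_i:\ \xi\in[0,1]^m,\ \sum_i\xi_i\le k\Big\}
=\min_{t\ge0}\Big\{kt+\sum_i(x_i-t)_+\Big\}\\
&=\int_0^\infty\min\big\{k,\,|\{i:x_i>u\}|\big\}\,du .
\end{split}
\end{equation}
With $\Delta_k=\lambda_k-\lambda_{k+1}\ge0$ and $\lambda_{m+1}=0$, we have $\OM=\sum_{k=1}^m\Delta_k\theta_k$. Hence $\OM$ is monotone and sublinear.

The relaxed location and allocation constraints define the polytope
\[
X_\LP=\Big\{(y,z)\in[0,1]^m\times[0,1]^{m\times m}:\ \sum_jz_{ij}=1\ \ \forall i,\quad z_{ij}\le y_j\ \ \forall i,j,\quad \sum_jy_j=p\Big\}.
\]
Let $c_i(z)=\sum_jd_{ij}z_{ij}$. The formulation of \citet{BEP} minimizes $\sum_iu_i+\sum_rv_r$ subject to the sorting constraints $u_i+v_r\ge\lambda_rc_i(z)$. By duality for the assignment problem, the minimum over $(u,v)$ is $\OM(c(z))$. We can therefore describe its relaxation without these variables.

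\begin{definition}[Worst-Case Gaps]
Let $X_\CH$ be the convex hull of the integer points of $X_\LP$, and put
\[
\LP=\min_{(y,z)\in X_\LP}\OM(c(z)),\qquad \CH=\min_{(y,z)\in X_\CH}\OM(c(z)).
\]
The gaps $G_\LP(\bl,p)$ and $G_\CH(\bl,p)$ are the suprema of $\OPT/\LP$ and $\OPT/\CH$ over all metrics on $[m]$.
\end{definition}

We have $0<\LP\le\CH\le\OPT$. The value $\CH$ is the bound obtained by adding every valid inequality of the $p$-median polytope to the model. Since $\OM$ is monotone, it is also the minimum of $\OM(\E\,d(Q))$ over all lotteries $Q$. The three values are continuous in $d$, so our examples may contain coincident points, which a small perturbation separates.

To state the answer we use the cumulative weight
\[
\Lambda(t)=\sum_{k=1}^m\Delta_k\min\{k,t\},\qquad t\ge0 .
\]
This function is concave, nondecreasing, and affine between consecutive integers. It satisfies $\Lambda(0)=0$ and $\Lambda(t)=\lambda_1+\dots+\lambda_t$ for $t\in[m]$.

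\begin{definition}[Dilation Indices]
For real $s\ge1$, let
\[
\rho_s=\max_{0<t\le m}\frac{s\,\Lambda(t/s)}{\Lambda(t)} .
\]
The \emph{dilation indices} of $(\bl,p)$ are $\rho=\rho_p$ and $\tau=2\rho_{p/2}$.
\end{definition}

The quotient compares the average of the first $t/s$ weights with the average of the first $t$. It is the factor by which the objective grows when a cost shared equally by $t$ points is concentrated on $t/s$ of them. Up to normalization, $\rho_s$ is the dilation function used in the theory of Lorentz spaces \citep{KPS}. We need three elementary properties.

\begin{lemma}\label{lem:index}
The following statements hold.
\begin{enumerate}
\item $\rho_s$ is nondecreasing in $s$, $\rho_s/s$ is nonincreasing in $s$, and $\rho_1=1$. In particular, $\tau\ge2$ and $1\le\rho\le\tau\le\min\{2\rho,p\}$.
\item $\sum_k\Delta_k\theta_{sk}(x)\le\rho_s\,\OM(x)$ for all $x\in\R^m_+$ and $s\ge1$.
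\item The maximum defining $\rho$ is attained at an integer $t$ with $p\le t\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $t$, the function $s\Lambda(t/s)$ is nondecreasing in $s$ by concavity, and $\Lambda(t/s)$ is nonincreasing in $s$. This gives (1). For (2), let $n(u)=|\{i:x_i>u\}|$. By \eqref{eq:theta},
\[
\sum_k\Delta_k\theta_{sk}(x)=\int_0^\infty s\Lambda(n(u)/s)\,du\le\rho_s\int_0^\infty\Lambda(n(u))\,du=\rho_s\,\OM(x).
\]
For (3), both $p\Lambda(t/p)$ and $\Lambda(t)$ are affine between consecutive integers, so their quotient is monotone there. On $(0,p]$ the quotient equals $\lambda_1t/\Lambda(t)$, which is nondecreasing.
\end{proof}

\section{Integrality Gaps in the DOMP}\label{sec:gap}

We first reduce an instance to well-separated representatives. We then treat the integer hull, the standard relaxation, and weights that emphasize few ranks.

\subsection{Representatives}

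Fix $c\in\R^m_+$ and $K\ge1$, and scan the points in nondecreasing order of $c_i$. If an earlier representative $j$ satisfies $d_{ij}\le2Kc_i$, set $\varphi(i)=j$ for one such $j$. Otherwise, declare $i$ a representative and set $\varphi(i)=i$. We call this procedure \emph{$K$-filtering}. Let $J$ be the set of representatives and $N=|J|$. For $j\in J$, put
\[
w_j=|\varphi^{-1}(j)|,\qquad B_j=\{h\in[m]:d_{jh}\le Kc_j\}.
\]
By construction,
\begin{equation}\label{eq:filter}
c_{\varphi(i)}\le c_i,\qquad d_{i\varphi(i)}\le2Kc_i,\qquad d_{jj'}>2K\max\{c_j,c_{j'}\}\quad(j\ne j'\text{ in }J).
\end{equation}
In particular, the balls $B_j$ are pairwise disjoint.

A vector $f\in\R^J_+$ of costs on the representatives induces the vector $f\circ\varphi\in\R^m_+$. Subadditivity gives
\begin{equation}\label{eq:subadd}
\theta_k(f\circ\varphi)\le\sum_{j\in J}\min\{k,w_j\}f_j,\qquad
\OM(f\circ\varphi)\le\sum_{j\in J}\Lambda(w_j)f_j .
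\end{equation}
The dilation index controls sums of this form.

\begin{lemma}\label{lem:charge}
Let $s\ge1$, and let $a\in[0,1]^J$ satisfy $\sum_ja_j\le s$. Then
\[
\sum_{j\in J}\min\{k,w_j\}\,a_jc_j\le\theta_{sk}(c)\quad(k\in[m]),\qquad
\sum_{j\in J}\Lambda(w_j)\,a_jc_j\le\rho_s\,\OM(c).
\]
\end{lemma}

\begin{proof}
For $\varphi(i)=j$, let $\xi_i=a_j\min\{k,w_j\}/w_j$. Then $\xi\in[0,1]^m$ and $\sum_i\xi_i\le sk$. Since $c_{\varphi(i)}\le c_i$, the first sum is at most $\sum_i\xi_ic_i\le\theta_{sk}(c)$. Multiply by $\Delta_k$, sum over $k$, and apply Lemma~\ref{lem:index}(2).
\end{proof}

\subsection{The Integer Hull: A Reverse Jensen Inequality}

By convexity, every lottery satisfies $\OM(\E\,d(Q))\le\E\,\OM(d(Q))$. The triangle inequality forces a converse, with no assumption on the distribution of $Q$.

\begin{theorem}\label{th:lottery}
Every random set $Q$ of $p$ centers satisfies
\[
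\E\,\OM(d(Q))\le(\rho+3)\,\OM(\E\,d(Q)).
\]
\end{theorem}

\begin{proof}
Apply $1$-filtering to $c=\E\,d(Q)$. For $j\in J$, let $f_j=(d(j,Q)-c_j)_+$. The variable $d(j,Q)-c_j$ has mean zero, so
\[
\E f_j=\E\,(c_j-d(j,Q))_+\le a_jc_j,\qquad\text{where } a_j=\Pr[Q\cap B_j\ne\emptyset].
\]
The balls are disjoint and $|Q|=p$, hence $\sum_ja_j\le p$. By \eqref{eq:filter}, every point satisfies $d(i,Q)\le3c_i+f_{\varphi(i)}$. Now \eqref{eq:subadd} and Lemma~\ref{lem:charge} give
\[
\E\,\OM(d(Q))\le3\,\OM(c)+\sum_{j\in J}\Lambda(w_j)a_jc_j\le(3+\rho)\,\OM(c).\qedhere
\]
\end{proof}

This factor is correct up to an additive constant for each weight vector, already for points on a line.

\begin{theorem}\label{th:hull}
For all weights and all $2\le p<m$,
\[
\rho-1<\Big(1-\frac1m\Big)\rho\le G_\CH(\bl,p)\le\rho+3 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:lottery}, and the strict inequality from $\rho\le p<m$.

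For the lower bound, take integers $w_0\ge w_1\ge\dots\ge w_p\ge1$ with sum $m$. Let $R_j=1/\Lambda(w_j)$ for $j\ge1$, and let $R_0=R_1$. Place $w_0$ points at the origin and $w_j$ points at $R_1+\dots+R_j$, for $j=1,\dots,p$. Since $R_1\le\dots\le R_p$, group $j$ is at distance $R_j$ from the nearest other group. Any $p$ centers miss some group, so $\OPT\ge\min_j\Lambda(w_j)R_j\ge1$.

Given a nonempty $I\subseteq\{0,\dots,p\}$, choose $j\in I$ with probability proportional to $1/R_j$, and open one center in every other group. The expected distance is $1/\sum_{j\in I}R_j^{-1}$ on the groups in $I$ and zero elsewhere. Therefore
\begin{equation}\label{eq:line}
G_\CH\ge\frac{\sum_{j\in I}R_j^{-1}}{\Lambda\big(\sum_{j\in I}w_j\big)} .
\end{equation}

Let $t$ be as in Lemma~\ref{lem:index}(3). If $m-t\ge t/p$, take $w_0=m-t$, let $w_1,\dots,w_p$ be as equal as possible with sum $t$, and let $I=\{1,\dots,p\}$. Then the right side of \eqref{eq:line} is $p\Lambda(t/p)/\Lambda(t)=\rho$.

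Otherwise $m/(p+1)<t/p$. Take $w_0,\dots,w_p$ as equal as possible, and let $I=\{0,\dots,p\}$. The $p+1$ integers $w_1,w_1,w_2,\dots,w_p$ differ by at most one and have sum $m'\in\{m-1,m\}$. As $\Lambda(u)/u$ is nonincreasing, the numerator of \eqref{eq:line} is
\[
(p+1)\Lambda\Big(\frac{m'}{p+1}\Big)\ge\frac{m'}{t}\,p\Lambda(t/p),
\]
and the denominator is $\Lambda(m)\le\frac mt\Lambda(t)$. Their quotient is at least $(1-1/m)\rho$.
\end{proof}

\begin{remark}[Lagrangian Bounds]
By the minimax theorem, $\CH=\max_\sigma\min_Q\sum_{i,r}\lambda_r\sigma_{ir}\,d(i,Q)$, where $\sigma$ ranges over the doubly stochastic matrices. Theorem~\ref{th:hull} thus also describes the bound obtained by dualizing the sorting constraints and solving the resulting weighted $p$-median problems exactly.
\end{remark}

\subsection{The Linear Relaxation: Rounding by Mergers}

Theorem~\ref{th:lottery} and the rounding of \citet{CL} already give $G_\LP\le3.25(\rho+3)$. The sharp leading term needs a different rounding. Denote by $\bl^{[b]}\in\R^{bm}$ the vector in which each weight is repeated $b$ times. It expresses the same preferences for a population $b$ times larger. Its cumulative weight is $b\Lambda(t/b)$, so it has the same indices as $\bl$.

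\begin{theorem}\label{th:lp}
For all weights and all $2\le p<m$,
\[
G_\LP(\bl,p)\le\tau+7\sqrt\tau+10
\qquad\text{and}\qquad
\liminf_{b\to\infty}G_\LP(\bl^{[b]},p)\ge\tau-1 .
\]
\end{theorem}

The proof uses three lemmas. Let $(y,z)$ be an optimal solution of the relaxation, and apply $K$-filtering to $c=c(z)$ with $K\ge7$. By Markov's inequality,
\[
\varepsilon_j:=\sum_{h\notin B_j}z_{jh}\le\frac1K\qquad(j\in J).
\]
Each of the disjoint balls $B_j$ therefore has $y$-mass at least $1-1/K$, and
\begin{equation}\label{eq:N}
N\le\frac{K}{K-1}\,p .
\end{equation}
If $N\le p$, opening $J$ shows that $\OPT\le2K\,\LP$. We assume from now on that $q:=N-p\ge1$. We will save $q$ centers by making $q$ pairs of representatives share one.

\begin{definition}[Merger]
A \emph{merger} $e=(\{i,j\},h)$ consists of two distinct \emph{ends} $i,j\in J$ and a \emph{hub} $h\in[m]$. Let $f^e\in\R^J_+$ have entries $f^e_i=d_{ih}$, $f^e_j=d_{jh}$, and zero elsewhere. The \emph{cost} of $e$ is $C(e)=\OM(f^e\circ\varphi)$.
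\end{definition}

Mergers are the edges of a multigraph on $J$. Given a matching $M$ of $q$ mergers, let $Q$ consist of their hubs and of the unmatched representatives. Then $|Q|\le N-q=p$ and $d(i,Q)\le2Kc_i+\sum_{e\in M}f^e_{\varphi(i)}$ for every point $i$. Consequently,
\begin{equation}\label{eq:round}
\OPT\le2K\,\LP+\sum_{e\in M}C(e).
\end{equation}

We now read a fractional family of mergers from $z$. For $j\in J$ and $z_{jh}>0$, let $r_{jh}=d_{jh}/c_j$, with $r_{jh}=0$ if $c_j=0$. In both cases,
\[
d_{jh}=r_{jh}c_j\qquad\text{and}\qquad\sum_hz_{jh}r_{jh}\le1 .
\]
For $h\in[m]$ and $u\in(0,1]$, list the set $S(h,u)=\{j\in J:z_{jh}\ge u\}$ in nondecreasing order of $r_{jh}$, breaking ties by index. For $e=(\{i,j\},h)$, let $x_e$ be the measure of the set of $u$ for which $i$ and $j$ are consecutive in this list. Sorting by the relative distance $r_{jh}$ is what makes one family suitable for all $k$-sums at once.

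\begin{lemma}\label{lem:paths}
We have $\sum_ex_e\ge q$ and $\sum_ex_eC(e)\le2\rho_{N/2}\,\LP$.
\end{lemma}

\begin{proof}
We have $\sum_h\int_0^1|S(h,u)|\,du=N$, and $S(h,u)$ is empty for $u>y_h$. Thus
\[
\sum_ex_e=\sum_h\int_0^1(|S(h,u)|-1)_+\,du\ge N-\sum_hy_h=q .
\]
Fix $k\in[m]$ and $t\ge0$. Suppose that $i$ immediately precedes $j$ in $S(h,u)$, and let $e=(\{i,j\},h)$. We use \eqref{eq:theta} with the threshold $t\,r_{jh}$. Since $r_{ih}\le r_{jh}$,
\[
\theta_k(f^e\circ\varphi)\le kt\,r_{jh}+w_ir_{ih}(c_i-t)_++w_jr_{jh}(c_j-t)_+ .
\]
Each member of the list belongs to at most two consecutive pairs, and is the later member of at most one. The sum over the list is therefore at most
\[
\sum_{j\in S(h,u)}r_{jh}\big(kt+2w_j(c_j-t)_+\big).
\]
Integrating over $u$, summing over $h$, and using $c_{\varphi(i)}\le c_i$, we obtain
\[
\sum_ex_e\,\theta_k(f^e\circ\varphi)\le\sum_{j\in J}\big(kt+2w_j(c_j-t)_+\big)\le Nkt+2\sum_{i=1}^m(c_i-t)_+ .
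\]
The minimum of the right side over $t\ge0$ is $2\theta_{Nk/2}(c)$. Multiply by $\Delta_k$, sum over $k$, and apply Lemma~\ref{lem:index}(2).
\end{proof}

To pass to a matching we use the theorem of \citet{Edmonds}. A nonnegative vector on the edges of a loopless multigraph is a convex combination of matchings if and only if its mass at each vertex is at most $1$ and its mass inside each odd vertex set $U$ is at most $(|U|-1)/2$. The vector $x$ may slightly violate the first condition, but it can be repaired at a small cost.

\begin{lemma}\label{lem:matching}
Let $\delta=1/(K-2)$. There is a matching $M$ of $q$ mergers with
\[
\sum_{e\in M}C(e)\le(2\rho_{N/2}+4\delta\rho_N)\,\LP .
\]
\end{lemma}

\begin{proof}
\emph{Loads.} Call an end $j$ of a merger \emph{near} if the hub lies in $B_j$, and \emph{far} otherwise. Every merger has a far end, because the balls are disjoint. A member $j$ of $S(h,u)$ has $h\in B_j$ exactly when $r_{jh}\le K$. There is at most one such member, and it comes first in the list. Hence the mergers in which $j$ is near have $x$-mass $\nu_j\le1-\varepsilon_j$, and those in which $j$ is far have $x$-mass at most $2\varepsilon_j$.

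Let $\nu_{ij}$ be the mass of the mergers with far end $i$ and near end $j$, so that $\sum_i\nu_{ij}=\nu_j$. For such a merger with hub $h$, \eqref{eq:filter} gives $d_{jh}\le Kc_j<d_{ij}/2$, and therefore $d_{ij}\le2d_{ih}$. Each list yields at most one merger with a near end. It follows that
\begin{equation}\label{eq:inflow}
\sum_j\nu_{ij}\le\varepsilon_i,\qquad\sum_j\nu_{ij}d_{ij}\le2c_i\qquad(i\in J).
\end{equation}

\emph{Repair.} Call $j$ \emph{heavy} if $\nu_j\ge1/2$. For each heavy $j$, multiply by $1-\delta$ the masses of the mergers in which $j$ is near, and replace the lost mass as follows. Partition a circle of length $\nu_j$ into arcs of lengths $\nu_{ij}$, $i\in J$. Since $\nu_{ij}\le1/K<\nu_j/2$, antipodal points lie in different arcs. Associate a point of arc $i$ whose antipode is in arc $i'$ with the merger $(\{i,i'\},j)$. Add to each merger $\delta$ times the length of the set associated with it.

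The mass added for $j$ is $\delta\nu_j$, of which $2\delta\nu_{ij}$ is incident with $i$. Both ends of each added merger are far. The resulting vector $x'$ has the same total mass as $x$. By \eqref{eq:subadd}, \eqref{eq:inflow} and Lemma~\ref{lem:charge}, the added mergers cost at most
\[
\sum_{i\in J}\Lambda(w_i)\sum_j2\delta\,\nu_{ij}d_{ij}\le4\delta\sum_{i\in J}\Lambda(w_i)c_i\le4\delta\rho_N\,\LP .
\]

\emph{Feasibility.} By \eqref{eq:inflow}, the mass of the mergers in which $j$ is far increases by at most $\delta\varepsilon_j$. Under $x'$ it is therefore at most $(2+\delta)\varepsilon_j\le11/35<1/3$. If $j$ is not heavy, the mass at $j$ is below $1/2+1/3$. If $j$ is heavy, the mass at $j$ is at most
\[
(1-\delta)(1-\varepsilon_j)+(2+\delta)\varepsilon_j\le1-\delta+\frac{1+2\delta}{K}=1 .
\]
Since every merger has a far end, the mass inside a set $U$ with $|U|\ge3$ is at most $|U|/3\le(|U|-1)/2$. By Edmonds' theorem, $x'$ is the mean of a random matching $M'$. Lemma~\ref{lem:paths} gives $\E|M'|\ge q$.

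\emph{Cardinality.} Let $g(\ell)$ be the least cost of a matching with $\ell$ edges, for those $\ell$ for which one exists. The function $g$ is nondecreasing. It is also convex: the symmetric difference of two matchings of sizes $\ell-1$ and $\ell+1$ has a component that is an augmenting path, and exchanging its edges gives two matchings of size $\ell$ with the same total cost. Extending $g$ by linear interpolation, we get
\[
g(q)\le g(\E|M'|)\le\E\,g(|M'|)\le\sum_ex'_eC(e)\le(2\rho_{N/2}+4\delta\rho_N)\,\LP.\qedhere
\]
\end{proof}

The lower bound comes from a star, on which every integer solution pays at least the cost of one merger.

\begin{lemma}\label{lem:star}
Let $s,w$ be integers with $2\le s\le p$, $w\ge1$ and $sw\le m-p$. Then
\[
G_\LP(\bl,p)\ge\frac{\Lambda(2w)}{\lambda_1+\Lambda(sw)/(s-1)} .
\]
\end{lemma}

\begin{proof}
Take a star with $s$ edges of length one. Place $w$ points at each leaf and one point at the root. Split the other $m-sw-1\ge p-s+1$ points into $p-s+1$ nonempty groups of coincident points. Put each of these groups at a distance $T\ge\max\{2,\Lambda(2w)/\lambda_1\}$ from all points outside it.

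A solution that misses a remote group costs at least $\Lambda(2w)$. Any other solution has at most $s-1$ centers on the star. If the root is open, two leaves have no center, and the cost is at least $\Lambda(2w)$. If the root is closed, some leaf is at distance at least $2$ from all centers, and the cost is at least $2\Lambda(w)\ge\Lambda(2w)$.

In the relaxation, open one center in each remote group, a mass $1/(s-1)$ at the root, and a mass $1-1/(s-1)$ at each leaf. The total mass is $p$. The points at the leaves can be served at fractional distance $1/(s-1)$, the root at distance at most $1$, and all other points at distance zero. Hence $\LP\le\lambda_1+\Lambda(sw)/(s-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
For $N>p$, Lemma~\ref{lem:index}(1) gives $\rho_N\le2\rho_{N/2}\le(N/p)\tau$. Combining \eqref{eq:N}, \eqref{eq:round} and Lemma~\ref{lem:matching},
\[
\frac{\OPT}{\LP}\le2K+\frac{K(K+2)}{(K-1)(K-2)}\,\tau\le2K+\tau+\frac{5\tau}{K-3}.
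\]
The same bound holds when $N\le p$. Take $K=5+\sqrt{5\tau/2}$, which exceeds $7$ because $\tau\ge2$. The right side is then at most $\tau+2\sqrt{10\tau}+10\le\tau+7\sqrt\tau+10$.

For the lower bound, choose $t\in(0,m]$ with $\tau=p\Lambda(2t/p)/\Lambda(t)$. For large $b$, apply Lemma~\ref{lem:star} to $\bl^{[b]}$ with $s=p$ and $w=\lfloor bt/p\rfloor-1$. As $b\to\infty$, the resulting bound tends to $(p-1)\Lambda(2t/p)/\Lambda(t)=\tau-\tau/p\ge\tau-1$.
\end{proof}

The rounding runs in polynomial time, since it consists of one filtering pass and one minimum-cost matching of prescribed size.

\subsection{Weights That Emphasize Few Ranks}

The term $\lambda_1$ in Lemma~\ref{lem:star} appears because the root is itself a demand point. For some weights this matters: the relaxation cannot afford a hub that is far from all representatives, and the leading term of the gap falls from $\tau$ to $\rho$. The relevant parameter is
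\[
\kappa=1+\frac1{\lambda_1}\sum_{r=1}^m(\lambda_r-\lambda_m)=1+\frac1{\lambda_1}\sum_{k<m}k\Delta_k .
\]

\begin{theorem}\label{th:few}
For all weights and all $2\le p<m$, we have $G_\LP(\bl,p)\le\rho+7\sqrt{\kappa\rho}+16\kappa$.
\end{theorem}

\begin{proof}
Apply $K$-filtering to the distances $c=c(z)$ of an optimal fractional solution, with $K=6+\sqrt{5\rho/(2\kappa)}$. Inequality \eqref{eq:N} still holds. If $N\le p$, then $\OPT\le2K\,\LP$, which suffices. So let $q=N-p\ge1$, and put
\[
A=2K\max_ic_i,\qquad\beta=\frac{K}{K-2},\qquad\delta=\frac1{K-2}.
\]
Note that $\lambda_1A\le2K\,\LP$.

For $j\in J$, let $\pi(j)$ be the nearest other representative, with ties broken by a fixed order on unordered pairs, and let $R_j=d_{j\pi(j)}$. Then $R_{\pi(j)}\le R_j$, and every cycle of $\pi$ has length two. For $h\in[m]$, let $\psi(h)$ be a representative nearest to $h$. Define $\eta_j=\sum_{h:\psi(h)\ne j}z_{jh}$. Since $\sum_j(1-\eta_j)\le\sum_hy_h=p$, we have $\sum_j\eta_j\ge q$. If $\psi(h)\ne j$, then
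\[
R_j\le d_{jh}+d_{h\psi(h)}\le d_{jh}+\min\{d_{jh},A\}.
\]
Together with $R_j>2Kc_j$, this gives
\begin{equation}\label{eq:eta}
\eta_jR_j\le2c_j,\qquad\eta_j(R_j-A)_+\le c_j,\qquad\eta_j\le1/K .
\end{equation}

Remove $q$ representatives, one per round. A representative is eligible if it has not been removed and does not form a cycle of $\pi$ with a removed one. In each round, choose an eligible $j$ with probability proportional to $\eta_j$. The eligible mass is always at least $q-2q/K=q/\beta$. So, given the past, $j$ is chosen in a given round with probability at most $\beta\eta_j/q$. Summing over the possible rounds, all members of a set $U\subseteq J$ are removed with probability at most $\prod_{j\in U}\beta\eta_j$.

Let $Q$ be the set of the $p$ remaining representatives. Let $L_j$ be the number of initial terms of the sequence $j,\pi(j),\pi^2(j),\dots$ that are removed. These terms are distinct, because no cycle is removed entirely. Hence
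\[
d(j,Q)\le L_jR_j,\qquad\Pr[L_j\ge\ell]\le\beta\eta_j\delta^{\ell-1}\quad(\ell\ge1).
\]
By \eqref{eq:eta}, we have $\E\,d(j,Q)\le2\beta c_j/(1-\delta)\le4c_j$, and
\[
\E\,(d(j,Q)-A)_+\le\beta\eta_j\Big((R_j-A)_++\frac{\delta R_j}{1-\delta}\Big)\le\beta'c_j,
\qquad\beta'=\frac{K(K-1)}{(K-2)(K-3)} .
\]
The first bound and \eqref{eq:filter} yield $\E\,\theta_m(d(Q))\le(2K+4)\theta_m(c)$. For $k<m$, the second bound, \eqref{eq:filter}, \eqref{eq:subadd} and Lemma~\ref{lem:charge} yield
\[
\E\,\theta_k(d(Q))\le2K\theta_k(c)+kA+\beta'\theta_{Nk}(c).
\]
Multiply by $\Delta_k$ and sum over $k$. Lemma~\ref{lem:index} and \eqref{eq:N} give
\[
\frac{\OPT}{\LP}\le2K\kappa+4+\frac{K^2\rho}{(K-2)(K-3)}\le2K\kappa+4+\rho+\frac{5\rho}{K-4}.
\]
By the choice of $K$, this is at most $\rho+2\sqrt{10\kappa\rho}+12\kappa+4$. Since $\kappa\ge1$, the claim follows.
\end{proof}

\section{On Some Special Problems}\label{sec:special}

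Table~\ref{tab:cases} lists the indices of the four problems singled out by \citet{BLM}. For $1\le s\le m$, the maximum defining $\rho_s$ is attained at $t=m$ in the first three rows and at $t=s$ in the last. In each row, $G_\CH$ is within $3$ of $\rho$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\toprule
Problem & $\bl$ & $\rho$ & $\tau$\\
\midrule
$p$-median & $(1,\dots,1)$ & $1$ & $2$\\
$p$-center & $(1,0,\dots,0)$ & $p$ & $p$\\
$p$-$k$-sum & $k$ ones, then zeros & $\min\{p,m/k\}$ & $\min\{p,2m/k\}$\\
$p$-$\gamma$-centdian & $(1,\gamma,\dots,\gamma)$ & $\frac{p}{1+\gamma(p-1)}$ & $\frac{p}{1+\gamma(p/2-1)}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Dilation indices of the classical ordered problems.}\label{tab:cases}
\end{table}

For the standard relaxation both leading terms occur, and the $k$-sum passes from one to the other around $k=\sqrt m$.

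\begin{theorem}\label{th:special}
Along any sequence of parameters with $\rho\to\infty$, the following statements hold.
\begin{enumerate}
\item For the $p$-center, and for the $p$-$k$-sum with $k\le m/p$, $G_\LP\sim p$.
\item For the $p$-$\gamma$-centdian, $G_\LP\sim p/(1+\gamma(p-1))$.
\item For the $p$-$k$-sum with $k=o(\sqrt m)$, $G_\LP\sim\min\{p,m/k\}$.
\item For the $p$-$k$-sum with $k/\sqrt m\to\infty$ and $p=o(m)$, $G_\LP\sim\min\{p,2m/k\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (1)--(3) come from Theorem~\ref{th:hull}. In (1) we have $\rho=\tau=p$, and Theorem~\ref{th:lp} gives the upper bound. In (2) we have $\kappa\le2$, and Theorem~\ref{th:few} applies. In (3), the terms of the sequence with $k\le m/p$ are covered by (1). The others have $\rho=m/k$ and $\kappa\le k+1=o(\rho)$, so Theorem~\ref{th:few} applies again.

In (4), the upper bound is Theorem~\ref{th:lp}. For the lower bound, use Lemma~\ref{lem:star} with $w=\lceil k/2\rceil$ and $s=\min\{p,\lfloor(m-p)/w\rfloor\}$. It gives
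\[
G_\LP\ge\Big(\frac1k+\frac1{s-1}\Big)^{-1}.
\]
Here $s\sim\min\{p,2m/k\}$ and $s\le2m/k=o(k)$, so the right side is asymptotic to $s$.
\end{proof}

We finally return to the proximity conjecture. Moving along the segment toward the median weights never increases the indices. However, being closer to the median weights in every symmetric norm is not enough to control the gap.

\begin{proposition}\label{prop:proximity}
The following statements hold.
\begin{enumerate}
\item The indices $\rho$ and $\tau$ of $\bl+a\bm1$ are nonincreasing in $a\ge0$.
\item For every $p\ge4$ and all sufficiently large $m$, there are weight vectors $\bl,\bm\mu\in\R^m$, each with sum one, such that $\|\bl-\frac1m\bm1\|\le\|\bm\mu-\frac1m\bm1\|$ for every permutation-invariant norm, while
\[
G_\LP(\bl,p)\ge G_\CH(\bl,p)>\frac p2-1\qquad\text{and}\qquad G_\LP(\bm\mu,p)\le28 .
\]
\end{enumerate}
\end{proposition}

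\begin{proof}
For $\bl+a\bm1$, the quotient defining $\rho_s$ is $(s\Lambda(t/s)+at)/(\Lambda(t)+at)$. It is nonincreasing in $a$ because $s\Lambda(t/s)\ge\Lambda(t)$. This proves (1).

For (2), let $\alpha=1/\log_2p$ and assume $m^\alpha\ge p$. Let $\bl$ be the centdian vector with $\gamma=1/p$, scaled to have sum one. Its index $\rho$ exceeds $p/2$, so Theorem~\ref{th:hull} gives the first bound. Let
\[
\mu_r=(r/m)^{1-\alpha}-((r-1)/m)^{1-\alpha}.
\]
The cumulative weight of $\bm\mu$ satisfies $\Lambda_{\bm\mu}(t)\le(t/m)^{1-\alpha}$, with equality for $t\in[m]$. By Lemma~\ref{lem:index}(3), its index $\rho$ is at most $p^\alpha=2$. Hence its index $\tau$ is at most $4$, and Theorem~\ref{th:lp} gives the second bound.

It remains to compare the two vectors. We have $\Lambda_{\bl}(1)\le p/m\le m^{\alpha-1}=\Lambda_{\bm\mu}(1)$ and $\Lambda_{\bl}(m)=\Lambda_{\bm\mu}(m)$. On $[1,m]$ the first function is affine and the second is concave, so $\Lambda_{\bl}\le\Lambda_{\bm\mu}$ there. Thus $\bl$ is majorized by $\bm\mu$, and so it is a convex combination of permutations of $\bm\mu$. The norm inequality follows.
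\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the worst case, the distance from an ordered median problem to the $p$-median is measured by the dilation index $\rho$. It gives the gap of the standard relaxation up to an absolute constant factor, and the gap over the integer hull up to an additive constant. On large populations, the leading term for the standard relaxation is the companion index $\tau\le2\rho$.

These results bear on two directions proposed by \citet{BLM}. First, a large gap cannot be closed by valid inequalities of the $p$-median polytope, so useful cuts must involve the sorting variables or exploit optimality. Second, clustered data do not by themselves guarantee a strong relaxation: the instances in Theorem~\ref{th:hull} consist of $p+1$ perfectly separated clusters.

\medskip
\noindent{\bf Future Research.}
Our bounds determine leading terms, and they do not give exact values when $\rho$ is small. We do not know whether the error $O(\sqrt\tau)$ in Theorem~\ref{th:lp} can be replaced by a constant. Between the regimes of Theorems~\ref{th:lp} and~\ref{th:few}, for example for the $k$-sum with $k$ of order $\sqrt m$, we have not determined where the leading term of $G_\LP$ lies in $[\rho,\tau]$. Finally, the lower bound $\rho-1$ holds on a line, whereas the lower bound $\tau-1$ uses a star metric. The sharp constant for Euclidean distances remains open.

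\end{document}
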